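\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\CPA}{CPA}

\title{A Short Proof of the Linear-Size Neural Network Representation
of Piecewise Affine Functions in $\RR^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of Zanotti's theorem that two hidden ReLU layers with
$O(p)$ neurons suffice to represent a continuous piecewise affine function
$\RR^2\to\RR$ with $p$ connected, possibly non-convex pieces. The plane is cut
into vertical slabs, and the formulas valid on the individual slabs are joined
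by a telescoping sum. This also lowers the widths of the hidden layers from
$(45p,27p)$ to $(2p+2,6p-4)$.
\end{abstract}

\section{Introduction}
Neural networks with the ReLU activation $\rho(t):=\max(0,t)$ compute continuous
piecewise affine (CPA) functions. Conversely, one may ask how large a network
must be to compute a given CPA function. For two inputs, \citet{Zanotti} gave a
bound that is linear in the number of pieces. The pieces need connected
interiors, but they can be non-convex, unbounded, or have holes. The purpose of
this paper is to give a short proof of that result, in the following slightly
stronger form.

\begin{theorem}\label{thm:main}
For every CPA function $f:\RR^2\to\RR$ with $p$ pieces, there is a ReLU network
that represents $f$ and has two hidden layers, fewer than $8p$ hidden neurons,
and fewer than $42p$ non-zero parameters.
\end{theorem}

The argument also yields Zanotti's representation by nested maxima, with $6p-5$
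summands in place of $9p$.

\begin{theorem}\label{thm:max}
Every CPA function $f:\RR^2\to\RR$ with $p$ pieces is a sum of at most $6p-5$
functions of the form
\begin{equation}\label{eq:nested}
  \sigma\max\bigl(g_1,\tau\max(g_2,g_3)\bigr),
\end{equation}
where $g_1,g_2,g_3$ are affine and $\sigma,\tau\in\{-1,1\}$.
\end{theorem}

The idea is as follows. Draw a vertical line $x=t_j$ through every vertex of
$f$. Between two consecutive lines, the edges of $f$ lie one above the other.
There, just as in one dimension, $f$ agrees with a function $F_j$ that consists
of an affine term and one ReLU per edge. Since $F_{j-1}$ and $F_j$ agree on the
line $x=t_j$, we get
\[
  f(x,y)=F_0(x,y)+\sum_{j\geq1}(F_j-F_{j-1})\bigl(\max(x,t_j),\,y\bigr).
\]
In $F_j-F_{j-1}$, everything cancels except for the edges that begin or end on
this line. Thus every edge occurs at most twice, and Euler's formula shows that
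there are only $O(p)$ edges. The first hidden layer computes the values
$\max(x,t_j)$, and the second computes the ReLUs of the edges.

\subsection{Related Work}
Two hidden layers suffice for all CPA functions on the plane \citep{Arora}, and
one does not \citep{Mukherjee}. Recently, \citet{Brunck} proved that two hidden
layers suffice in every dimension. Concerning size, the work of
\citet{Koutschan} gives width $O(n^3)$ in the plane, where $n$ is the number of
distinct affine components. Linear bounds are known for finite element functions
on uniform planar meshes \citep{HeLiXu}. On general simplicial meshes, they have
been obtained with a discontinuous activation \citep{HuJinXu}, and with a
constant that depends on the largest number of elements at a vertex
\citep{HuXu}.

The closest work is that of \citet{Zanotti}, to whom Theorems~\ref{thm:main}
and~\ref{thm:max} are due apart from the constants. We know of no other proof of
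these results. Zanotti decomposes $f$ into conewise affine functions attached to
its vertices and edges, and a related decomposition was given by
\citet{TranWang}. No such decomposition is used here. The one step that we adopt
is the count of edges by Euler's formula \citep[Lemma~4.1]{Zanotti}, which is
proved again in Section~\ref{sec:count}.

The other ingredients have classical sources. Writing a piecewise affine
function as a sum of one hinge per break line is the idea behind the canonical
representations of \citet{ChuaKang} and \citet{ChuaDeng}. Vertical slabs were
used for planar point location by \citet{DobkinLipton}, and
\citet{SarnakTarjan} reduced the storage of that method to linear size by
recording only the changes from one slab to the next. The telescoping sum above
achieves the same saving within a ReLU network.

\section{Definitions}
Points of the plane are written as $(x,y)$, and the $y$-direction is called
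vertical.

\subsection{Continuous Piecewise Affine Functions}
A continuous function $f:\RR^2\to\RR$ belongs to $\CPA_p$ if $\RR^2$ is covered
by $p$ closed sets with connected interiors, the \emph{pieces}, such that $f$
agrees on each piece $P$ with an affine function $f_P$. The functions $f_P$ are
the \emph{affine components} of $f$. \citet{Zanotti} also asks that the pieces
have polygonal boundaries and fit together along them. We do not need these
conditions, so our class contains the one considered there.

\subsection{Subdivisions}
A \emph{subdivision} is a finite set $E$ of closed line segments, rays, and
lines, called \emph{edges}, any two of which meet at most in a common endpoint.
The endpoints form the set $V$ of \emph{vertices}. The connected components of
$\RR^2\setminus\bigcup_{e\in E}e$ are the \emph{faces}. A subdivision is
\emph{adapted} to $f$ if $f$ is affine on each face.

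The only external result that we use is Euler's formula: if a finite non-empty
graph, possibly with loops and parallel edges, is drawn on the sphere without
crossings, then
\begin{equation}\label{eq:euler}
  \#\text{vertices}-\#\text{edges}+\#\text{faces}=1+\#\text{components}\geq2.
\end{equation}
See \citet[Theorem~4.2.9]{Diestel} for connected simple graphs. The general case
follows by subdividing edges and joining components.

\subsection{Neural Networks}
A ReLU network with two hidden layers and \emph{width vector} $(s_1,s_2)$
consists of affine maps $T^{(1)}:\RR^2\to\RR^{s_1}$,
$T^{(2)}:\RR^{s_1}\to\RR^{s_2}$, and $T^{(3)}:\RR^{s_2}\to\RR$. It has $s_1+s_2$
hidden neurons and \emph{represents} the function
$T^{(3)}\circ\rho\circ T^{(2)}\circ\rho\circ T^{(1)}$, where $\rho$ acts on each
coordinate. Its \emph{parameters} are the weights and biases of the three maps.

\section{Decomposition of CPA Functions}\label{sec:decomp}
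Fix $f\in\CPA_p$. We will write $f$ as an affine function plus at most two terms
for each edge of an adapted subdivision. The next lemma, proved in
Section~\ref{sec:count}, shows that few edges are needed.

\begin{lemma}\label{lem:count}
There is a subdivision adapted to $f$ with $|V|\leq2p-2$ and $|E|\leq3p-3$.
\end{lemma}

Fix such a subdivision, and rotate the coordinates so that no edge is vertical.
Each edge $e$ is then the graph of an affine function $\ell_e:\RR\to\RR$ over an
interval with ends $-\infty\leq a_e<b_e\leq\infty$. Other edges meet $e$ only in
its endpoints, so $f$ is given by a single affine function directly above $e$,
and by a single one directly below. These two functions agree on $e$. Hence the
upper one minus the lower one equals $c_e(y-\ell_e(x))$ for some $c_e\in\RR$.
Define
\[
  f^e(x,y):=c_e\,\rho\bigl(y-\ell_e(x)\bigr)\qquad\text{for all }(x,y)\in\RR^2.
\]
The set $B:=\{(x,y):y<\ell_e(x)\text{ for all }e\in E\}$ is convex and meets no
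edge. It therefore lies in one face, and $f$ agrees on $B$ with an affine
function $h$.

\begin{lemma}\label{lem:decomp}
With the convention $\max(x,-\infty)=x$, we have for all $(x,y)\in\RR^2$
\begin{equation}\label{eq:decomp}
  f(x,y)=h(x,y)+\sum_{e\in E}f^e\bigl(\max(x,a_e),y\bigr)
  -\sum_{\substack{e\in E\\ b_e<\infty}}f^e\bigl(\max(x,b_e),y\bigr).
\end{equation}
\end{lemma}

For the proof, let $t_1<\dots<t_m$ be the distinct $x$-coordinates of the
vertices, where $0\leq m\leq|V|$, and put $t_0:=-\infty$ and $t_{m+1}:=\infty$.
For $0\leq j\leq m$, define
\[
  S_j:=(t_j,t_{j+1})\times\RR,\qquad
  E_j:=\{e\in E:a_e\leq t_j<b_e\},\qquad
  F_j:=h+\sum_{e\in E_j}f^e.
\]
The \emph{slab} $S_j$ contains no vertex. The edges in $E_j$ cross it from side
to side, and all other edges miss it; see Figure~\ref{fig:slabs}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.1]
  \fill[black!12] (1.4,-1.2) rectangle (2.8,2.1);
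  \draw[dashed] (0,2.1) -- (0,-1.2) node[below] {$t_1$};
  \draw[dashed] (1.4,2.1) -- (1.4,-1.2) node[below] {$t_2$};
  \draw[dashed] (2.8,2.1) -- (2.8,-1.2) node[below] {$t_3$};
  \draw[very thick] (0,0) -- (1.4,0.6) -- (2.8,-0.4) -- cycle;
  \draw[very thick,->] (0,0) -- (-1.2,-0.2);
  \draw[very thick,->] (1.4,0.6) -- (3.8,2.1);
  \draw[very thick,->] (2.8,-0.4) -- (3.9,-0.65);
  \fill (0,0) circle (2pt) (1.4,0.6) circle (2pt) (2.8,-0.4) circle (2pt);
  \node at (0.65,0.52) {$e_1$};
  \node at (2.0,1.25) {$e_2$};
  \node at (2.25,0.25) {$e_3$};
  \node at (0.8,-0.33) {$e_4$};
  \node at (-0.6,-0.95) {$S_0$};
  \node at (0.7,-0.95) {$S_1$};
  \node at (2.1,-0.95) {$S_2$};
  \node at (3.4,-0.95) {$S_3$};
\end{tikzpicture}
\caption{A subdivision and its slabs. Here,
$F_2-F_1=f^{e_2}+f^{e_3}-f^{e_1}$. The edge $e_4$ crosses both $S_1$ and $S_2$,
so its term cancels.}
\label{fig:slabs}
\end{figure}

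\begin{lemma}\label{lem:slab}
For $0\leq j\leq m$, we have $f=F_j$ on the closure $\overline{S_j}$.
\end{lemma}

\begin{proof}
Move upwards along a vertical line in $S_j$. Far enough down, the line lies in
$B$, where $f=h=F_j$. It then crosses exactly the edges in $E_j$, one at a time.
When it crosses $e$, the affine expression for $f$ changes by
$c_e(y-\ell_e(x))$. So does the expression for $F_j$, because $f^e$ becomes
active at this point. Neither expression changes anywhere else. Thus $f=F_j$ on
$S_j$, and by continuity on $\overline{S_j}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
We claim that
\begin{equation}\label{eq:telescope}
  f(x,y)=F_0(x,y)+\sum_{j=1}^m(F_j-F_{j-1})\bigl(\max(x,t_j),y\bigr).
\end{equation}
Choose $k$ with $t_k\leq x<t_{k+1}$. For $j>k$, the $j$-th summand is evaluated
at $(t_j,y)\in\overline{S_{j-1}}\cap\overline{S_j}$, so it vanishes by
Lemma~\ref{lem:slab}. For $j\leq k$, it is evaluated at $(x,y)$. Hence the right
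hand side telescopes to $F_k(x,y)=f(x,y)$, as claimed. By the definition of
$E_j$,
\[
  F_0=h+\sum_{e:\,a_e=-\infty}f^e
  \qquad\text{and}\qquad
  F_j-F_{j-1}=\sum_{e:\,a_e=t_j}f^e-\sum_{e:\,b_e=t_j}f^e.
\]
Substituting these into \eqref{eq:telescope} gives \eqref{eq:decomp}.
\end{proof}

\begin{example}
The function $\max(x,y,-y)$ has three edges, which meet at the origin. They are
the ray $y=0$, $x\leq0$, with $c_e=2$, and the rays $y=\pm x$, $x\geq0$, with
$c_e=1$. We have $h=-y$, and the two terms of the horizontal ray cancel. So
\eqref{eq:decomp} reads
\[
  \max(x,y,-y)=-y+\rho\bigl(y-\rho(x)\bigr)+\rho\bigl(y+\rho(x)\bigr).
\]
\end{example}

\subsection{Proof of Lemma~\ref{lem:count}}\label{sec:count}
We first construct a subdivision in which every vertex lies on at least three
edges, and then apply Euler's formula.

\begin{proof}
Draw those sets $\{f_P=f_Q\}$ that are lines. They cut the plane into finitely
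many open convex cells. Within a cell, distinct affine components never take the
same value. The sets on which $f$ agrees with the distinct components thus
partition the cell into finitely many relatively closed sets. Since the cell is
connected, $f$ agrees with a single component on all of it.

Cut the lines at their intersection points. Keep a resulting segment, ray, or
line as an edge if and only if the cells on its two sides carry different
components. The union $C$ of these edges is exactly the set of points that have
no neighbourhood on which $f$ is affine. Hence $f$ is locally affine, and so
affine, on each face.

Now go once around an endpoint $v$ of an edge. The component changes at each
edge and finally returns to the initial one, so at least two edges end at $v$.
If there are exactly two, they separate the same two components $g\neq g'$. Both
then lie on the line $\{g=g'\}$, and we merge them into one edge. This does not
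change $C$. After all such merges, every vertex is an endpoint of at least three
edges, which gives $3|V|\leq2|E|$.

Each face is open and is covered by finitely many closed pieces, so it meets the
interior of some piece. That interior is connected and disjoint from $C$, so it
is contained in the face. Therefore, there are at most $p$ faces. Add a vertex
at infinity, which serves as the missing end of each ray and as both ends of
each line. This yields a graph on the sphere with the same faces, and
\eqref{eq:euler} gives $(|V|+1)-|E|+p\geq2$, that is, $|E|-|V|\leq p-1$.
Together with $3|V|\leq2|E|$, this implies
\[
  |V|\leq2(|E|-|V|)\leq2p-2
  \qquad\text{and}\qquad
  |E|\leq|V|+p-1\leq3p-3.\qedhere
\]
\end{proof}

\section{max-Representation of CPA Functions}
Each term of the decomposition is already a nested maximum.

\begin{proof}[Proof of Theorem~\ref{thm:max}]
By Lemma~\ref{lem:count}, the right hand side of \eqref{eq:decomp} has at most
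$1+2|E|\leq6p-5$ terms. The first is $h=\max(h,\max(h,h))$. Every other term,
including its sign, equals
\[
  \sigma\max\bigl(0,u(\max(x,t),y)\bigr),
  \qquad\text{where }u(x,y):=|c_e|\bigl(y-\ell_e(x)\bigr),
\]
for some $e\in E$, $\sigma\in\{-1,1\}$, and $t\in\RR\cup\{-\infty\}$. If
$t=-\infty$, this is $\sigma\max(0,\max(u,u))$. Otherwise, let $\tau=1$ if the
affine function $u$ is non-decreasing in $x$, and $\tau=-1$ if it is not. Then
\[
  u(\max(x,t),y)=\tau\max\bigl(\tau u(x,y),\tau u(t,y)\bigr).
\]
Thus all terms have the form \eqref{eq:nested}, and they keep this form when the
rotation of the coordinates is undone.
\end{proof}

\section{Neural Network Representation of CPA Functions}
The network can also be read off directly from \eqref{eq:decomp}.

\begin{theorem}\label{thm:network}
Every $f\in\CPA_p$ is represented by a ReLU network with two hidden layers whose
widths satisfy $s_1\leq2p+2$ and $s_2\leq6p-4$.
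\end{theorem}

\begin{proof}
The rotated coordinates $x$ and $y$ of Section~\ref{sec:decomp} are linear
functions of the input. Let the first hidden layer consist of the
$m+4\leq2p+2$ neurons
\[
  \rho(x),\quad\rho(-x),\quad\rho(y),\quad\rho(-y),\quad
  \rho(x-t_1),\ \dots,\ \rho(x-t_m).
\]
The quantities
\begin{equation}\label{eq:features}
  x=\rho(x)-\rho(-x),\qquad y=\rho(y)-\rho(-y),\qquad
  \max(x,t_j)=t_j+\rho(x-t_j)
\end{equation}
are affine functions of its output. Hence the second hidden layer can compute
$\rho(h)$, $\rho(-h)$, and
\[
  \rho\bigl(y-\ell_e(\max(x,t))\bigr)
  \qquad\text{for }e\in E\text{ and }t\in\{a_e,b_e\}\setminus\{+\infty\}.
\]
These are at most $2+2|E|\leq6p-4$ neurons. By \eqref{eq:decomp} and
$h=\rho(h)-\rho(-h)$, the function $f$ is a linear combination of them.
\end{proof}

\begin{corollary}\label{cor:sparse}
This network has at most $42p-18$ non-zero parameters.
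\end{corollary}

\begin{proof}
A neuron of the first hidden layer has two incoming weights and a bias. By
\eqref{eq:features}, a neuron of the second has at most four non-zero incoming
weights, as well as a bias and one outgoing weight. The output needs no bias.
The total is at most $3(2p+2)+6(6p-4)=42p-18$.
\end{proof}

Theorem~\ref{thm:network} and Corollary~\ref{cor:sparse} together prove
Theorem~\ref{thm:main}.

\section{Discussion}

\subsection{Comparison to the Original Proof}
Besides the edge count, the proof of \citet{Zanotti} has three stages. The first
is a conic decomposition of the indicator function of each piece. It is proved
by an angle computation for a single boundary cycle, and then extended to
unbounded boundaries, holes, and boundary components that touch. The second
stage inductively splits the function attached to each vertex into functions
with three pieces. The third writes these as nested maxima by a case analysis.
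As noted in that paper, parts of the argument can be shortened by refining the
pieces into convex ones, or by using the decomposition of \citet{TranWang}. Both
options concern only the first stage.

Here, Lemma~\ref{lem:slab} and the telescoping sum \eqref{eq:telescope} replace
all three stages. They involve only the edges, so non-convex pieces, holes, and
vertices of high degree need no separate treatment. The connectedness of the
pieces is used once, to bound the number of faces. On the other hand, the
present proof does not recover the conic decomposition of non-convex polygons,
which is a separate result of Zanotti's paper.

\subsection{Higher Dimensions}
The telescoping identity remains valid when $y$ is a vector, provided that each
$F_j$ agrees with $f$ on its closed slab. Lemma~\ref{lem:slab}, however, relies
on the fact that edges do not meet inside a slab. In $\RR^d$ with $d\geq3$, the
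facets of a subdivision can still meet inside a slab that contains no vertex.
The argument therefore does not extend directly, and we make no claim about that
case.

\end{document}
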